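# Learning Context-Free Language Models at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every probabilistic context-free grammar can be learned from unparsed sentences, to any fixed per-token accuracy, in polynomial time and from a number of sentences that does not depend on its depth. For a grammar with $k$ nonterminals over $d$ tokens, $(kd/\eta)^{O(1/\varepsilon)}$ sentences bring the per-token log-loss within a factor $1+\varepsilon$ and an additive $\eta$ of the loss of the grammar itself. No rank, anchor, separation or unambiguity condition is imposed. The order $1/\varepsilon$ of the exponent is optimal for statistical-query algorithms, already for finite automata.

The proof rests on a spectral fact. The normalised second-moment matrix of phrase counts has at most $k$ large eigenvalues, and once they are clipped its entries reveal the nested dependencies of the grammar at all distances.

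We also give an approximation scheme for arbitrary sources, and we show that one attention head trained on the next-token loss needs only polynomially many tokens in the depth. An exponential cost in the depth does appear beyond the context-free class: we prove it for low-degree tests on grammars with crossing dependencies.

## 1. Introduction

A language model is trained on strings and is never shown the trees that produced them. Shaska motivates graded architectures by the conjecture that this omission is very expensive [21, Conj. 1]. A grammar of depth $L$ allows a great many parses, so a learner with no structural prior should need a sample exponential in $L$ to reach a fixed error in the causal language-modelling loss. Behind the conjecture lies an older question: can probabilistic context-free grammars (PCFGs) be learned efficiently from raw text at all?

For the error summed over a whole sentence the answer is believed to be no, since even finite automata encode noisy parities [11]. Language models, however, are trained and compared by their loss per token. In that measure Sharan, Kakade, Liang and Valiant showed that $n$-gram counts learn every hidden Markov model [20]. A grammar of depth $L$ is a hidden Markov model with exponentially many states, so their bound is exponential in $L$. For recursive grammars no fixed window works. The second half of a long random palindrome is predictable, yet it looks uniform to every $n$-gram model.

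This paper answers the per-token question for all grammars. Let $p$ be the law of a PCFG with $k$ nonterminals over $d$ tokens, and put

$$
\mathcal L(q)=\mathbb E_{W\sim p}\Big[\frac1{|W|}\log\frac1{q(W)}\Big].
$$

Our main result, Theorem 5.3, is an algorithm that returns a model $q$ with

$$
\mathcal L(q)\le(1+\varepsilon)\,\mathcal L(p)+\eta
\qquad\text{from}\qquad (kd/\eta)^{O(1/\varepsilon)}\ \text{ sentences},
$$

using $(kd/\eta)^{O(1/\varepsilon)}$ operations per training token. Depth, sentence length and ambiguity do not enter. To our knowledge this is the first polynomial-time guarantee that covers all PCFGs. Its form is the same as for hidden Markov models.

The proof has three parts. Section 3 cuts every derivation into short pieces and shows that it suffices to know, up to a polynomial factor, how often each pair of phrases wraps around a constituent. The two phrases may be arbitrarily far apart. A sentence of length $n$ then hides about $n$ such pairs among $n^2$ accidental ones. Section 4 shows that the accidental pairs contribute a matrix of rank $O(k)$, and that the large part of the sampling noise does too. Section 5 removes both by clipping eigenvalues.

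Section 6 drops the assumption that a grammar generated the text. It gives an approximation scheme for grammar induction on any source (Theorem 6.1). It also shows that one attention head with tabular parameters, trained by gradient descent on the causal loss, reaches any fixed per-token error after $\operatorname{poly}(k,d,L)$ tokens (Corollary 6.3). This refutes the conjecture of [21], read as a claim about every architecture without a hierarchical prior.

Section 7 gives two limits. The exponent $1/\varepsilon$ cannot be improved with statistical queries. For grammars whose nonterminals generate three strings at once, low-degree tests need $2^{\Omega(L)}$ sentences.

The guarantees concern prediction. We do not recover the original rules or trees, the constants in the exponents are large, and we do not analyse training of the standard transformer parameterisation.

## 2. Background: Grammars and the Per-Token Objective

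This section fixes notation, places the result among earlier guarantees, and states the standard facts we use.

### 2.1. Grammars and Models

Fix a vocabulary $\Sigma$ of size $d\ge2$, and write $\varnothing$ for the empty string. Logarithms are natural, $0<\varepsilon,\eta,\delta\le\frac12$, and implied constants are absolute. For a matrix, $\|\cdot\|_1$ is the sum of the absolute entries. Running times count real arithmetic operations.

**Definition 2.1.** A *grammar* is a PCFG with at most $k$ nonterminals and rules $A\to A_1A_2$ and $A\to a$, whose derivations terminate almost surely from every nonterminal. A *model* is a function $q:\Sigma^*\to[0,1]$ with $\sum_wq(w)\le1$.

Any terminating PCFG on nonempty strings can be put in this form with $k$ linear in its size.

The nodes of the derivation tree $T$ are addressed by binary words, with $0$ for a step to the left. Node $x$ has label $A_x$, and each leaf emits one token. The *span* of a node is the interval of positions below it. Distinct nodes have distinct spans.

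We write $W$ for the sentence, $n=|W|$ for its length and $p$ for its law, and we set

$$I(w)=\log\frac1{p(w)}.$$

The tree has $2n-1$ nodes. A grammar has *depth at most $L$* if every address in every derivation contains at most $L$ zeros. This holds in particular when all trees have height at most $L$.

### 2.2. Earlier Guarantees

| Work | Class | Guarantee |
|---|---|---|
| Cohen and Smith [7] | probabilistic grammars | sample bounds, with an NP-hard optimisation |
| Hsu, Kakade and Liang [8] | restricted parsing models | moment algorithms |
| Clark and Fijalkow [6] | anchored PCFGs | consistency |
| Ren et al. [18], Korchinski et al. [12] | random hierarchy model [4], fixed tree | efficient learning under nondegeneracy |
| Parley, Cagnetta and Wyart [16] | random layered grammars | sample-size predictions, tested empirically |
| Sharan et al. [20] | all hidden Markov models | per-token error |
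| This paper | all PCFGs | per-token error, polynomial time |

Recovering all levels of a random hierarchy by token-level training is observed to take exponentially many samples [12]. That is consistent with our results, because the top levels carry an exponentially small share of the per-token loss.

### 2.3. Three Standard Facts

*Normalisation* [5]. Suppose the rules carry nonnegative weights, and the total weight $s(A)$ of the trees rooted at each $A$ is finite and positive. Multiply the weight of $A\to A_1A_2$ by $s(A_1)s(A_2)/s(A)$ and that of $A\to a$ by $1/s(A)$. The result is a grammar whose law is proportional to the original weights.

*Burkholder's inequality* [3]. Martingale differences $(\chi_i)$ satisfy $\|\sum\chi_i\|_{L^j}\le(j-1)\|(\sum\chi_i^2)^{1/2}\|_{L^j}$ for $j\ge2$.

*Online gradient descent* [23]. Consider $t$ convex losses with gradients of norm at most $G$, on a compact convex set of diameter at most $R_0$. Projected gradient descent with step $R_0/(G\sqrt t)$ incurs total loss at most $R_0G\sqrt t$ more than any fixed point of the set.

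## 3. Cutting a Derivation into Pieces

We reduce learning to the estimation of one table indexed by pairs of strings. Cutting a tree into fragments with at most one hole is classical in tree contraction [14]. Paying for a hidden state once per fragment follows Ziv and Lempel [24], and grammars assembled from corpus fragments appear in [2].

### 3.1. Pieces and Their Weights

**Definition 3.1.** A *piece* of $T$ is a set of nodes of one of three kinds. Each has a *text* $(u,v)$ and a *weight* $\omega\le1$.

- *Arity 0.* The subtree at a node $x$. Its text is $(u,\varnothing)$, where $u$ is its yield. Its weight is the probability that a derivation from $A_x$ yields $u$.
- *Arity 1.* The subtree at $x$ minus the subtree at a proper descendant $y$, called the *hole*. The strings $u$ and $v$ are its tokens to the left and right of the hole. Its weight is the probability that a derivation from $A_x$ contains a node labelled $A_y$ with exactly $u$ to its left and $v$ to its right.
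- *Arity 2.* A single internal node. Its text is empty and its weight is the probability of its rule.

The *type* of a piece consists of its arity, its top label, $|u|$ and $|v|$.

Because a node is determined by its span, a weight equals the sum of the products of rule probabilities over all fragments with the same text and boundary labels. This has two consequences. If the union of two adjacent pieces is a piece, its weight is at least the product of their weights. Also, for a fixed type of arity at most 1, the weights sum to at most 1 over all texts and hole labels.

Fix an integer $\ell\ge1$ and $\lambda\in(0,\infty]$. A piece is *admissible* if it is a single node, or if $|uv|\le\ell$ and $\omega\ge e^{-\lambda}$. There are at most

$$Z=3k(\ell+1)^2$$

admissible types. For $1\le|uv|\le\ell$, let $\bar\omega(u,v)$ be the largest weight of a piece with text $(u,v)$, or zero if there is none. Then

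$$\sum_{u,v}\bar\omega(u,v)\le Z. \tag{1}$$

For each tree, fix a partition into as few admissible pieces as possible. Let $M$ be their number, and let $J$ be the sum of $\log(1/\omega)$ over them.

**Lemma 3.2.**

1. Every tree satisfies $M\le1+12(n/\ell+J/\lambda)$.
2. If $p(w)>0$, then $\mathbb E[J-M\log Z\mid W=w]\le I(w)$.

*Proof.* (1) Assume $M\ge2$. The pieces form a tree with $M_i$ vertices of arity $i$, and $M_2=M_0-1$. Call an edge *mergeable* if its lower end has arity 0 or both ends have arity 1. The number of mergeable edges is at least $M_0$, and also at least $M_1-M_2$. Since $M\le(M_1-M_2)+3M_0$, it is at least $M/4$.

Give a piece the cost $|uv|/\ell+\log(1/\omega)/\lambda$. The union of the ends of a mergeable edge is a piece, and by minimality it is not admissible. The costs of the two ends therefore sum to more than 1. Each piece meets at most three edges, so $M/4\le3(n/\ell+J/\lambda)$.

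(2) Let $\sigma$ be the list of the types in preorder. Together with $w$ it determines all texts and boundary labels, and hence $M$ and $J$. Summing over the interiors of the pieces gives $\mathbb P(\sigma,W=w)\le e^{-J}$.

The lists $\sigma$ form a prefix-free set over $Z$ symbols, so $\sum_\sigma Z^{-M}\le1$ by Kraft's inequality. Hence $\mathbb E[e^{J-M\log Z}\mid W=w]\le1/p(w)$. Jensen's inequality completes the proof. ∎

### 3.2. A Grammar with One Nonterminal

For a probability vector $\theta$ on pairs $(u,v)$ with $uv\ne\varnothing$, let $q_\theta$ be the law of the PCFG

$$
S\to SS\quad\big(\tfrac14\big),\qquad S\to uSv\quad\big(\tfrac14\theta(u,v)\big),\qquad S\to\varnothing\quad\big(\tfrac12\big).
$$

Its branching process is subcritical. Its string and next-token probabilities are computable in polynomial time [22].

Given $Y\ge Z$, call a piece of arity at most 1 *missed* if $\theta(u,v)<\bar\omega(u,v)/Y$. Let $X$ be the number of missed pieces in the partition of $T$.

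**Proposition 3.3.** Suppose $\theta(a,\varnothing)\ge1/Y$ for every token $a$. Let $z\ge\log(32Y)$ and $\lambda=48z/\varepsilon$. Then, whenever $p(w)>0$,

$$
\log\frac1{q_\theta(w)}\le(1+\varepsilon)I(w)+4z+r(w),
\qquad
r(w)=\frac{48z|w|}{\ell}+z\ell\,\mathbb E[X\mid W=w].
$$

*Proof.* Imitate a tree for $w$ piece by piece. A piece of arity 2 has probability $\frac14$. Any other piece that is not missed has probability at least $\omega/(8Y)$.

A missed piece is spelled out. We use $S\to aS$ for the tokens of $u$, and $S\Rightarrow SS\Rightarrow SaS\Rightarrow Sa$ for those of $v$. Each token has probability at least $1/(32Y)$, and there is at most one further factor $\frac12$. Hence

$$\log(1/q_\theta(w))\le J+zM+z\ell X.$$

Write bars for expectations given $W=w$. Lemma 3.2 gives $\bar J\le I(w)+z\bar M$. Since $12z/\lambda\le\frac12$, it then gives $\bar M\le2+24|w|/\ell+24I(w)/\lambda$. Substitute this in $\bar J+z\bar M\le I(w)+2z\bar M$. ∎

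## 4. The Spectrum of Phrase Counts

The learner cannot see the pieces. This section shows that their frequencies are controlled by the second moments of ordinary phrase counts. Throughout the section we assume $\mathbb En^2<\infty$ and put

$$\bar n=\mathbb En,\qquad \kappa=\mathbb En^2/\bar n^2.$$

A *phrase* is a nonempty string of length at most $\ell$. Let $N$ be the vector that counts the occurrences of each phrase in $W$. Put $f=\mathbb EN/\bar n$, so that $\|f\|_1\le\ell$.

Let $\mu(u,v)$ be the expected number of pieces of the partition with text $(u,v)$, divided by $\bar n$. Distinct pieces occupy distinct positions, so for phrases $u$ and $v$,

$$\sum_{v'}\mu(u,v')\le f_u,\qquad\sum_{u'}\mu(u',v)\le f_v. \tag{2}$$

The *root* of an occurrence is the lowest node whose span contains it. Let $\tau_x$ be the vector counting the occurrences with root $x$. Then $N=\sum_x\tau_x$ and $\|\tau_x\|_1\le\ell^2$. Let $b_A$ be the mean of $\tau$ at the top node of a derivation from $A$. Define

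$$
\zeta_x=\tau_x-b_{A_x},\qquad \xi=\sum_x\zeta_x,\qquad \Gamma=\mathbb E[\xi\xi^\top]/\bar n,
$$

with $\tau_x=\zeta_x=0$ for $x\notin T$. In every sentence,

$$N-\xi\in\operatorname{span}\{b_A\},\quad\text{a fixed space of dimension at most }k. \tag{3}$$

The vectors $\zeta_x$ are dependent, because a deep node can supply the tokens next to the split point of a distant ancestor. The addresses alone limit when this can happen.

For an address $y$, let $\mathcal A(y)$ consist of $y$ and those ancestors $x$ for which $y=xcs$, where $c\in\{0,1\}$ and $s$ contains fewer than $\ell$ copies of $c$. This set has at most $2\ell+1$ elements, and it contains all ancestors within distance $\ell$. Let $\mathcal G_y$ be the σ-field generated by $T$ after the rule at $y$ and everything below it have been erased.

**Lemma 4.1.** We have $\mathbb E[\zeta_y\mid\mathcal G_y]=0$. If $x\notin\mathcal A(y)$ and $x$ is not a descendant of $y$, then $\zeta_x$ is $\mathcal G_y$-measurable. The addresses split into $(\ell+1)^2$ classes such that, within each class, the $\zeta_y$ listed by increasing address length are martingale differences.

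*Proof.* If $y\in T$, then given $\mathcal G_y$ the subtree at $y$ is a derivation from $A_y$. This proves the first claim.

The second claim is clear if $y\notin T$ or if $x$ and $y$ are incomparable. Otherwise $y=xcs$, with at least $\ell$ copies of $c$ in $s$. Each of these steps leaves a nonempty sibling subtree between the span of $y$ and the split point of $x$. An occurrence with root $x$ crosses that split point and has length at most $\ell$, so it cannot reach the span of $y$.

For the last claim, classify an address by its numbers of zeros and ones modulo $\ell+1$. If $x$ and $y=xcs$ lie in the same class, then $cs$ contains at least $\ell+1$ copies of $c$, so $x\notin\mathcal A(y)$. All earlier terms in the class of $y$ are therefore $\mathcal G_y$-measurable. ∎

Splitting a dependent sum by a colouring is a familiar device [9]. Here the colouring does not depend on the random tree.

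**Proposition 4.2.** For every grammar with $\kappa<\infty$:

1. $\Gamma\preceq4\ell^4\operatorname{diag}(f)$.
2. $\mathbb E\xi_u^4=O(\ell^{16}\kappa\bar n^2)$ for every phrase $u$.
3. $\|\Gamma\|_1\le144\ell^5$.
4. There is a vector $g\ge0$ with $\|g\|_1\le k\ell^2+36\ell^3$ such that $\mu(u,v)\le\Gamma_{uv}+g_ug_v$ for all phrases $u,v$.

*Proof.* Since $\sum_x\|\zeta_x\|_1\le4\ell^2n$, all second-moment sums below converge absolutely.

(1) Fix a vector $h$. Use Cauchy–Schwarz across the classes of Lemma 4.1 and orthogonality within each class. This gives

$$
\mathbb E\langle h,\xi\rangle^2\le(\ell+1)^2\sum_y\mathbb E\langle h,\zeta_y\rangle^2\le4\ell^2\sum_y\mathbb E\langle h,\tau_y\rangle^2 .
$$

Now $\langle h,\tau_y\rangle^2\le\ell^2\sum_uh_u^2\tau_y(u)$, and $\sum_y\mathbb E\tau_y=\bar nf$.

(2) We have $\sum_y\zeta_y(u)^2\le2n\ell^4$. By Burkholder's inequality and Fatou's lemma, the sum over one class has $L^4$ norm $O(\ell^2(\mathbb En^2)^{1/4})$. Add over the classes.

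(3) Write $x\sim y$ if one of the two addresses belongs to the set $\mathcal A$ of the other, or is a child of a member of that set. The tree $T$ contains at most $2\cdot3(2\ell+1)\cdot2n\le36\ell n$ ordered pairs with $x\sim y$.

If $x\not\sim y$, Lemma 4.1 applied at the longer address gives $\mathbb E\zeta_x\zeta_y^\top=0$. Hence

$$\bar n\,\Gamma=\mathbb E\sum_{x,y\in T,\ x\sim y}\zeta_x\zeta_y^\top .$$

The claim follows from $\|\zeta_x\|_1\le2\ell^2$.

(4) Put $F=\bar n^{-1}\,\mathbb E\sum_{x\sim y}\tau_x\tau_y^\top$. We first show that $\mu(u,v)\le F_{uv}$.

Take an admissible piece with $u,v\ne\varnothing$. The path from its top to the parent of its hole has at most $\ell$ nodes, since each contributes a token. The string $u$ is the yield of the subtrees hanging to the left of this path. Its root is the top of that subtree if there is only one, and is a path node otherwise. The same holds for $v$.

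Each of the two roots is thus a path node or a child of one. The higher of these two path nodes lies at most $\ell$ steps above the other root, so the roots are related by $\sim$. Distinct pieces give distinct pairs of occurrences, and $\mu\le F$ follows.

Next put $b=\sum_Ab_A$. For $x,y\in T$ we have, entrywise,

$$\tau_x\tau_y^\top\le\zeta_x\zeta_y^\top+b\tau_y^\top+\tau_xb^\top .$$

Therefore $F\le\Gamma+bc^\top+cb^\top$, where $c=\bar n^{-1}\,\mathbb E\sum_{x,y\in T,\,x\sim y}\tau_y$. We have $\|b\|_1\le k\ell^2$ and $\|c\|_1\le36\ell^3$. Take $g=b+c$. ∎

**Remark 4.3.** Phrase counts may have variance of order $\bar n^2$. By (3) and part (1), this happens in at most $k$ directions. The pairing of phrases is recorded at the much smaller order $\bar n$. This is a rigorous counterpart, for grammars, of the idea in [21, Assumption 1] that structural features carry little of the corpus variance.

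## 5. Learning Without Dependence on Depth

The learner knows neither $\xi$ nor the space in (3), and it does not need to find them. It caps the eigenvalues of the observed matrix, so no spectral gap is required. Removing leading components is a known heuristic for word vectors [15].

### 5.1. The Clipping Procedure

Let $B_0$ be a sufficiently large absolute integer, and let $B\ge\max(k,d,B_0)$ be an integer. Set

$$
\ell=B^2,\quad Y=B^{49},\quad z=50\log B,\quad\lambda=48z/\varepsilon,\quad\gamma=B^{-12},\quad\beta=\gamma e^{-\lambda}. \tag{4}
$$

Then $Z\le B^6$ and $1/\beta=B^{O(1/\varepsilon)}$. The input consists of $m$ independent sentences, with count vectors $N^{(i)}$ and total length $n_{\rm tot}$.

1. *Select the phrases.* Compute $\hat f=\sum_iN^{(i)}/n_{\rm tot}$ and $D=\{u:\hat f_u\ge\beta/2\}$. Note that $|D|\le2\ell/\beta$. Restrict all vectors to $D$, and put $\Delta=\operatorname{diag}(\hat f)$.
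2. *Form the second moments.* Compute
$$\mathsf C=n_{\rm tot}^{-1}\sum_i\Delta^{-1/2}N^{(i)}N^{(i)\top}\Delta^{-1/2}.$$
3. *Clip.* Lower every eigenvalue of $\mathsf C$ that exceeds $9\ell^4$ to that value. Call the result $\mathsf C'$, and put $K=\Delta^{1/2}\mathsf C'\Delta^{1/2}$.
4. *Read off the rules.* Give each pair $u,v\in D$ the mass $|K_{uv}|+\hat f_u\hat f_v$. Give $(u,\varnothing)$ and $(\varnothing,u)$ the mass $\hat f_u$ for $u\in D$. Add mass 1 to $(a,\varnothing)$ for every token $a$. Normalise to obtain $\theta$.

The procedure takes $B^{O(1)}n_{\rm tot}+mB^{O(1/\varepsilon)}$ operations. The analysis below tolerates errors of size $\beta^2/4$ in the entries of $K$, so an approximate eigendecomposition suffices.

**Lemma 5.1.** There is an absolute constant $C$ with the following property. If $m\ge\kappa B^{C/\varepsilon}/\delta$, then with probability at least $1-\delta$:

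1. $D$ contains every phrase with $f_u\ge\beta$, and $f\le2\hat f$ on $D$.
2. The total mass in step 4 is at most $B^{12}$.
3. There is a vector $h\ge0$ with $\|h\|_1\le B^7$ such that $\mu(u,v)\le|K_{uv}|+h_uh_v+\beta/2$ for all $u,v\in D$.

*Proof.* Put $\hat\Gamma=\sum_i\xi^{(i)}\xi^{(i)\top}/n_{\rm tot}$ and $D^*=\{u:f_u\ge\beta/4\}$, so that $|D^*|\le4\ell/\beta$. Consider the event

$$
\|\hat f-f\|_\infty\le\beta/4,\qquad|\hat\Gamma_{uv}-\Gamma_{uv}|\le\beta^2/4\quad\text{for all }u,v\in D^*. \tag{5}
$$

After multiplication by $n_{\rm tot}$, the differences in (5) are sums of independent centred copies of $N-nf$ and of $\xi_u\xi_v-n\Gamma_{uv}$. The vector $N-nf$ has Euclidean norm at most $2\ell n$. The second variable has second moment at most $B^{O(1)}\kappa\bar n^2$, by Proposition 4.2(2) and (3).

Also, $n_{\rm tot}\ge m\bar n/2$ except with probability $4\kappa/m$. By Chebyshev's inequality and a union bound over $D^*\times D^*$, the event (5) fails with probability at most $\kappa B^{O(1)}\beta^{-6}/m\le\delta$.

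Assume (5). Part (1) is immediate, and $D\subseteq D^*$. On $D$, put $\mathsf G=\Delta^{-1/2}\hat\Gamma\Delta^{-1/2}$. This matrix is positive semidefinite, and by Proposition 4.2(1) its operator norm is at most

$$8\ell^4+\frac2\beta\cdot|D|\cdot\frac{\beta^2}4\le9\ell^4.$$

By (3), the quadratic forms of $\mathsf C$ and $\mathsf G$ agree on a subspace of codimension at most $k$. Hence $\mathsf C-\mathsf G$ has rank at most $2k$. By the min–max principle, at most $k$ eigenvalues are clipped. So $\mathsf C'-\mathsf G$ has rank at most $3k$. Its operator norm is at most $9\ell^4$, since both matrices have spectrum in $[0,9\ell^4]$.

Let $\Pi$ be the orthogonal projection onto the range of $\mathsf C'-\mathsf G$. Then $|(\mathsf C'-\mathsf G)_{uv}|\le9\ell^4\sqrt{\Pi_{uu}\Pi_{vv}}$, which means

$$
|K_{uv}-\hat\Gamma_{uv}|\le g'_ug'_v,\qquad g'_u=3\ell^2\sqrt{\hat f_u\Pi_{uu}}.
$$

By Cauchy–Schwarz, $\|g'\|_1^2\le9\ell^4\cdot\ell\cdot3k\le27B^{11}$. It follows that

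$$\|K\|_1\le144\ell^5+\ell^2+27B^{11}.$$

The other masses in step 4 add up to at most $\ell^2+2\ell+d$, which proves (2). Part (3) follows from Proposition 4.2(4) with $h=g+g'$. ∎

**Proposition 5.2.** On the event of Lemma 5.1 there is a function $r\ge0$ with $\mathbb E\,r(W)\le\bar n/B$ such that

$$\log\frac1{q_\theta(w)}\le(1+\varepsilon)I(w)+200\log B+r(w)\qquad\text{whenever }p(w)>0.$$

*Proof.* We bound the expected number of missed pieces. Single leaves are never missed, because $\theta(a,\varnothing)\ge B^{-12}$. The text of any other admissible piece of arity at most 1 has $\bar\omega\ge e^{-\lambda}$.

Discard the texts with $\mu<\gamma\bar\omega$. By (1), their total $\mu$-mass is at most $\gamma Z$. Each remaining text has $\mu\ge\beta$, so by (2) its nonempty strings lie in $D$.

Next discard the texts with $u,v\in D$ for which $h_u>f_u/\gamma$ or $h_v>f_v/\gamma$. By (2), their total $\mu$-mass is at most $2\gamma\|h\|_1$.

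For a remaining text with $u,v\ne\varnothing$, Lemma 5.1 gives

$$
\frac{\mu(u,v)}2\le|K_{uv}|+\frac{f_uf_v}{\gamma^2}\le\frac4{\gamma^2}\big(|K_{uv}|+\hat f_u\hat f_v\big)\le4B^{36}\,\theta(u,v).
$$

For a remaining text with one empty string, (2) gives $\mu\le2B^{12}\theta$. In both cases $\theta\ge\bar\omega/(8B^{48})$, so no piece with that text is missed.

Hence $\mathbb EX\le3B^{-5}\bar n$. Proposition 3.3 now gives the claim, with $\mathbb Er\le51z\bar n/B^2\le\bar n/B$. ∎

### 5.2. The Main Theorem

Define the *excess* of a model on a sentence by

$$e_q(w)=\Big(\log\frac1{q(w)}-(1+\varepsilon)\log\frac1{p(w)}\Big)_+ .$$

**Theorem 5.3.** There are an absolute constant $C$ and two algorithms with the following properties. Each is given $k,\varepsilon,\eta$ and $m$ independent sentences from an arbitrary grammar with at most $k$ nonterminals. Each uses at most $(kd/\eta)^{C/\varepsilon}$ operations per training token. Each returns a model $q$ that can be evaluated at $w$ in time polynomial in $|w|$ and the size of its description.

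1. If $m\ge(kd/\eta)^{C/\varepsilon}/\delta$, then with probability at least $1-\delta$ the first algorithm achieves $\mathbb E[e_q(W)/|W|]\le\eta$. In particular,
$$\mathcal L(q)\le(1+\varepsilon)\mathcal L(p)+\eta.$$
2. If $\kappa<\infty$ and $m\ge\kappa\,(kd/\eta)^{C/\varepsilon}/\delta$, then with probability at least $1-\delta$ the second algorithm achieves $\mathbb E\,e_q(W)\le\eta\bar n$. Its output is a PCFG with two nonterminals and long rules. In particular, writing $H$ for entropy,
$$D_{\rm KL}(p\,\|\,q)\le\varepsilon H(p)+\eta\bar n.$$

*Proof.* We prove the bounds with $2\varepsilon$ in place of $\varepsilon$ and with failure probability $O(\delta)$, which suffices.

*Removing the additive term.* Suppose a model $q'$ satisfies

$$\log(1/q'(w))\le(1+\varepsilon)I(w)+202\log B+r(w),\qquad r\ge0. \tag{6}$$

Let $\hat p$ be the empirical law of the sentences, and put $q=(1-1/B)\hat p+q'/B$.

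If $I(w)\ge\lambda$, then $203\log B\le\varepsilon I(w)$, so $\log(1/q(w))\le(1+2\varepsilon)I(w)+r(w)$. There are at most $e^\lambda$ other sentences, each of probability at least $e^{-\lambda}$. By Chebyshev's inequality, with probability at least $1-\delta$ all of them have $\hat p\ge(1-1/B)p$. Then for every $w$ in the support of $p$,

$$\log(1/q(w))\le(1+2\varepsilon)I(w)+r(w)+4/B. \tag{7}$$

Part (2) follows from Proposition 5.2, with $B=B_0\lceil kd/\eta\rceil$ and $q'=q_\theta$.

*Scales.* For part (1), put $B_1=B_0\lceil kd/\eta\rceil$, $j_*=B_1^4$ and $B=B_1^6$. For $0\le j\le j_*$, say that $w$ has *scale* $j$ if $2^{j-1}<|w|\le2^j$. Let $\pi_j$ be the probability of scale $j$.

For each $j$, keep each training sentence $w$ independently with probability $e^{-|w|/2^j}$. Run the clipping procedure on the kept sentences to obtain $q_j$, and set $q_j=0$ if none is kept. Given their number, the kept sentences are independent with law

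$$p_j(w)=p(w)e^{-|w|/2^j}/s_j,\qquad s_j=\mathbb E\,e^{-n/2^j}.$$

By the normalisation fact of Section 2.3, $p_j$ is the law of a grammar with the same nonterminals. Write $\mathbb E_j$ for expectation under $p_j$. Then

$$
\frac{\pi_j}{e}\le s_j\le1,\qquad \frac{\pi_j2^{j-1}}e\le s_j\,\mathbb E_jn\le2^j,\qquad s_j\,\mathbb E_jn^2\le4^j .
$$

Suppose $\pi_j\ge1/B$. Then $p_j$ has $\kappa\le4e^2B^2$, and a sentence is kept with probability at least $1/(eB)$. For large $C$, with probability at least $1-\delta$, Proposition 5.2 therefore holds at all such scales. Call its remainders $r_j$.

On scale $j$ we have $\log(1/p_j)\le I+1$ and $p\le e\,s_jp_j$. Hence

$$
\mathbb E\Big[\frac{r_j(W)}{|W|};\ W\text{ has scale }j\Big]\le2^{1-j}\,e\,s_j\,\frac{\mathbb E_jn}B\le\frac{2e}B .
$$

On the scales with $\pi_j<1/B$ we use the fixed model $q_{\rm u}(w)=(2d)^{-|w|}$ on nonempty strings. It costs $\log(2d)$ per token.

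*Very long sentences.* Multiply each rule probability by $B_1^4$, round up to an integer, and renormalise at each nonterminal. A nonterminal has at most $B_1^2$ rules, so no probability falls by more than a factor $1+B_1^{-2}$. Over all grammars, at most $(B_1^4+1)^{B_1^3}\le2^{j_*}$ integer tables can arise.

Let $q_\infty$ be the average of the string probabilities given by all such tables, restricted to $|w|>2^{j_*}$. This model needs no training, and evaluating it takes at most $|w|$ runs of the inside algorithm. On that range of lengths,

$$\log(1/q_\infty(w))\le I(w)+2|w|/B_1^2+j_*\le I(w)+3|w|/B_1^2.$$

*Conclusion.* Let $q'$ be the average of $q_0,\dots,q_{j_*},q_{\rm u},q_\infty$. Since $j_*+3\le B$, it satisfies (6) with

$$
\mathbb E\frac{r(W)}{|W|}\le\frac{(j_*+1)(2e+\log2d)}B+\frac3{B_1^2}\le\frac\eta2 .
$$

Now (7) gives part (1). ∎

**Remark 5.4.** Part (1) includes critical grammars of infinite mean length. The component $q_\infty$ matters only for sentences of length exponential in $kd/\eta$. If such sentences do not occur, it can be dropped, and the output is again a PCFG. The factor $\kappa$ in part (2) reflects that most tokens may lie in a $1/\kappa$ fraction of the sentences.

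## 6. Text That No Grammar Generated

Section 4 used the randomness of the derivation, whereas Lemma 3.2 holds for each string separately. We can therefore compete with the best grammar on arbitrary text, at a cost polynomial in the length or in the depth.

### 6.1. An Approximation Scheme for Grammar Induction

**Theorem 6.1.** Let $\mathcal D$ be any distribution on nonempty strings of length at most $n_0$. From $m=(kdn_0/\eta)^{O(1/\varepsilon)}/\delta$ samples one can compute, in time polynomial in $m$, a PCFG $q$ with the following property. For each grammar $p$ with at most $k$ nonterminals, with probability at least $1-\delta$,

$$\mathbb E_{\mathcal D}\log\frac1{q(W)}\le(1+\varepsilon)\,\mathbb E_{\mathcal D}\log\frac1{p(W)}+\eta.$$

*Proof.* Use (4) with $B=B_0\lceil kdn_0/\eta\rceil$. For $uv\ne\varnothing$, let $c(u,v)$ be the fraction of training sentences that contain both $u$ and $v$. Add 1 at each $(a,\varnothing)$ and normalise to obtain $\theta$. The total mass is at most $B^5$. Return $q=(1-1/B)\hat{\mathcal D}+q_\theta/B$, where $\hat{\mathcal D}$ is the empirical law.

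We may assume that $H=\mathbb E_{\mathcal D}I(W)$ is finite. Draw $W$ from $\mathcal D$, and then draw $T$ from the grammar conditioned on $W$. Let $\mu'(u,v)$ be the expected number of pieces with text $(u,v)$.

A sentence has at most $n_0$ pieces with nonempty text. So $\mathbb Ec\ge\mu'/n_0$, and at most $n_0/\beta$ texts have $\mu'\ge\beta$. With probability at least $1-\delta/2$, all of these have $c\ge\mu'/(2n_0)$.

As in Proposition 5.2, a piece can then be missed only if $\mu'<\gamma\bar\omega$. Hence $\mathbb EX\le\gamma Z$, and Proposition 3.3 holds with $\mathbb E_{\mathcal D}\,r\le\eta/2$.

Let $\mathcal S=\{w:I(w)\le\lambda,\ \mathcal D(w)\ge\gamma p(w)\}$. Then $\mathcal D(\mathcal S^c)\le H/\lambda+\gamma$. Since $\mathcal D\ge\beta$ on $\mathcal S$, with probability at least $1-\delta/2$ we have $q\ge(1-1/B)^2\mathcal D$ there. Moreover,

$$\sum_{\mathcal S}\mathcal D\log(p/\mathcal D)\le\sum_{\mathcal S}(p-\mathcal D)\le\mathcal D(\mathcal S^c).$$

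Using Proposition 3.3 outside $\mathcal S$, we obtain

$$
\mathbb E_{\mathcal D}\log\frac1q\le(1+\varepsilon)H+\frac\eta2+\frac4B+5z\Big(\frac H\lambda+\gamma\Big)\le(1+2\varepsilon)H+\eta .
$$

Replace $\varepsilon$ by $\varepsilon/2$. ∎

### 6.2. One Attention Head

We now use a model that contains no trees, levels or grades. Fix a block length $b$, a window length $\ell$ and a context length $R$. Let $s_t$ be the $\ell$ tokens ending at position $t$, with blanks at positions before the text.

The parameters are probability vectors $\vartheta(\cdot\mid s,s')$ on $\Sigma^b$, one for each pair of windows. When $t$ is a multiple of $b$, the next block is predicted by

$$
q_\vartheta(y\mid w_{\le t})=\frac1{2d^{\,b}}+\frac1{2R}\sum_{j=t-R+1}^{t}\vartheta(y\mid s_t,s_j). \tag{8}
$$

This is a block version of the mixture transition model [17]. Read one token at a time, it is a softmax attention head with one extra null position. The score of position $j$ is the log-probability under $\vartheta(\cdot\mid s_t,s_j)$ of the part of the block already seen. Its value is the corresponding next-token law.

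The causal losses within a block sum to $-\log q_\vartheta$, which is convex in $\vartheta$. We train by one projected gradient step after each block.

**Theorem 6.2.** Let $L\ge1$ and $B=kdL/\varepsilon$. There are an absolute constant $C$ and choices $b,\ell,R\le B^{O(1)}$ for which the model (8) has $B^{O(1/\varepsilon^2)}$ parameters and the following property. Let $w$ be any text whose length $n\ge B^{C/\varepsilon^2}$ is a multiple of $b$. Then the total causal loss of online gradient descent on $w$ is at most

$$\log\frac1{p(w)}+\varepsilon n\log d$$

for every grammar $p$ with at most $k$ nonterminals and depth at most $L$.

*Proof.* For a large absolute constant $C_1$, take

$$b=\Big\lceil\frac{C_1\log B}{\varepsilon\log d}\Big\rceil,\qquad\ell=\Big\lceil\frac{C_1b}\varepsilon\Big\rceil,\qquad R=\ell+\Big\lceil\frac{C_1\ell L}\varepsilon\Big\rceil.$$

The parameter set has diameter at most $2(d+1)^\ell$, and the gradients have norm at most $d^{\,b}$. The regret is therefore $B^{O(1/\varepsilon^2)}\sqrt n\le\frac12\varepsilon n\log d$. It remains to exhibit one good parameter.

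Assume $p(w)>0$. Lemma 3.2 with $\lambda=\infty$ gives a tree for $w$ with $M\le13n/\ell$ and $J\le I(w)+M\log Z$.

A *role* consists of a type of arity at most 1, a hole label if there is a hole, and the position of a block inside $u$ or inside $v$. There are at most $Zk\ell$ roles. For a fixed type and hole label, the weights sum to at most 1, so they are dominated by a probability law $P$ on the strings $uv$.

The role predicts its block by the conditional law under $P$ given the earlier tokens of $uv$. It reads the earlier tokens of the current string from the end of $s$. If the block lies in $v$, it reads $u$ from the end of $s'$. When the conditioning event is impossible it predicts uniformly. Let $\vartheta^*$ be the average of these predictors over all roles.

Call a block *bad* if it is not contained in one string of one piece. Also call it bad if it lies in the string $v$ of a piece whose hole spans more than $R-\ell$ tokens. For every other block, the context contains a position $j$ at which the correct role reads the correct tokens. Hence

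$$q_{\vartheta^*}\ge\frac{P(\text{block}\mid\text{earlier tokens of }uv)}{2RZk\ell}.$$

By the chain rule within each piece, these blocks cost at most $J$ in total, plus $\log(2RZk\ell)$ each. A bad block costs at most $b\log d+\log2$.

At most $2M$ blocks are bad for the first reason. For the second, note that if $v\ne\varnothing$, the path from the top of the piece to its hole contains a left step. So if the holes of two such pieces are nested, the lower has more zeros in its address. Holes with equally many zeros therefore have disjoint spans, and at most $Ln/(R-\ell)$ holes are too long.

The loss of $\vartheta^*$ is consequently at most

$$
I(w)+M\log Z+\frac nb\log(2RZk\ell)+\Big(2Mb+\frac{\ell Ln}{R-\ell}\Big)\log d .
$$

The terms after $I(w)$ sum to $O(\log C_1/C_1)\,\varepsilon n\log d$. Choose $C_1$ large. ∎

**Corollary 6.3.** Let the training text be a stream of independent sentences from a grammar with $k$ nonterminals and depth at most $L$, each followed by a separator token $\#\in\Sigma$. Over the first $n=(kdL/\varepsilon)^{O(1/\varepsilon^2)}$ tokens, the expected average Kullback–Leibler divergence between the true and the predicted next-token laws is at most $\varepsilon\log d$.

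*Proof.* We construct a grammar for prefixes of the stream. For each rule $A\to A_1A_2$, add $A'\to A_1'$ and $A'\to A_1A_2'$. For each rule $A\to a$, add $A'\to a$. Give the new rules the weights of the old ones. If $A_0$ is the old start symbol, add a new one with the rules $V\to A_0'\mid A_0\#\mid A_0\#V$, each of weight 1. The total weight of $w$ is then the probability $P(w)$ that the stream begins with $w$.

Weight every token by a further factor $e^{-1/n}$. The total weight from each nonterminal is then at most $\sum_{i\ge1}e^{-i/n}\le n$. Sum out the unary rules, binarise to the right, and normalise.

The resulting grammar has $O(k)$ nonterminals and depth at most $L+1$. It gives each $w$ of length $n$ probability at least $P(w)/(en)$. Apply Theorem 6.2 with $\varepsilon/2$ and take expectations. ∎

## 7. The Limits of the Theorem

Two features of Theorem 5.3 might look like artefacts of the proof: the exponent $1/\varepsilon$, and the restriction to nested dependencies. This section gives a lower bound for each.

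### 7.1. The Exponent

A statistical query of tolerance $\nu$ returns the mean of a $[-1,1]$-valued function of the sentence, up to an error $\nu$ [10]. The construction below adapts the parity examples of [20], and we include it for completeness.

**Proposition 7.1.** Let $\varepsilon\le\frac18$, let $r\ge4$ be an integer, and put $s=\lfloor r/(8\varepsilon)\rfloor$. There is a family of finite-state grammars on $\{0,1\}^{s+r}$, with $k=O((s+r)2^r)$, for which the following holds. Suppose an algorithm makes $t$ queries of tolerance $\nu$, and on every member of the family attains $D_{\rm KL}(p\|q)\le\varepsilon H(p)+\varepsilon\bar n$ with probability at least $\frac12$. Then $t/\nu^2\ge2^{s-2}$. When $2^r\ge1/\varepsilon$, this is $k^{\Omega(1/\varepsilon)}$.

*Proof.* Let $p$ be uniform on the graph $V$ of a uniformly random affine map $\mathbb F_2^s\to\mathbb F_2^r$. An automaton generates it by storing the position and an $r$-bit partial sum.

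Answer each query by its mean under the uniform law on $\{0,1\}^{s+r}$. The values of the affine map are pairwise independent. By Chebyshev's inequality, these answers are all legal except with probability $t2^{-s}/\nu^2$.

The model produced from these answers is independent of $V$, so $\mathbb E\,q(V)\le2^{-r}$. With probability at least $\frac34$ we have $q(V)\le2^{-r/2}$. In that case

$$D_{\rm KL}(p\|q)\ge\tfrac r2\log2>\varepsilon(s\log2+s+r).$$

Success with probability $\frac12$ therefore forces $t2^{-s}/\nu^2\ge\frac14$. ∎

### 7.2. Crossing Dependencies

In a multiple context-free grammar of fan-out three, a nonterminal generates up to three strings, and the rules concatenate their components [19]. We show that here the depth does have an exponential cost for low-degree polynomials.

Let $Q=2^b$ with $b\ge12$. A *cell* is a string of $7b$ bits, read as $(\alpha,a)\in\{0,1\}^{6b}\times\mathbb F_2^b$. Given a function $\phi:\{0,1\}^{6b}\to\mathbb F_2^b$, define random triples of strings as follows.

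- A triple of level 0 consists of three cells, uniform subject to $a_1+a_2+a_3=\phi(\alpha_1)$.
- A triple of level $i$ is formed by concatenating 16 independent triples of level $i-1$ componentwise. Each component then receives $j$ uniform cells on its left and $8^i-1-j$ on its right. The shift $j$ is uniform on $\{0,\dots,8^i-1\}$, independently for the three components.

Let $p_\phi$ be the law of the concatenated components of a triple of level $L\ge1$. Its length is a fixed number $n\le42b\cdot16^L$ of bits.

A padding is generated by $3i$ fair choices, which send runs of $1,2,4,\dots$ cells to the left or to the right. The runs are generated by doubling. So $p_\phi$ has a grammar of fan-out three, of size $O(L)+Q^{O(1)}$, whose derivations have height $O(L)$.

**Theorem 7.2.** Every $p_\phi$ has entropy at most $0.98\,n\log2$. Let $\mathbb P$ be the law of $m\le2^L$ independent sentences from $p_\phi$, with $\phi$ chosen uniformly, and let $\mathbb U$ be the uniform law on $mn$ bits. Then every polynomial $F$ of degree at most $Q$ in the bits satisfies

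$$|\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb U}F|^2\le m2^{-L}\operatorname{Var}_{\mathbb U}F.$$

*Proof.* The shifts carry $\sum_i9i\,16^{L-i}\le16^L$ bits. Given the shifts, the sentence carries $n-b16^L$ bits. Since $(b-1)/(42b)>0.02$, the entropy bound follows.

Let $\mathcal X$ be the random set of position triples occupied by the level-0 triples. It is a chain, increasing in all three coordinates. Put

$$h_\phi=Q\cdot\mathbf 1[a_1+a_2+a_3=\phi(\alpha_1)]-1.$$

This function has mean zero in each cell when the other two are fixed. The density of $p_\phi$ with respect to the uniform law is

$$
\mathbb E_{\mathcal X}\prod_{x\in\mathcal X}\big(1+h_\phi(x)\big)=\sum_{\text{chains }E}\Pr(E\subseteq\mathcal X)\prod_{x\in E}h_\phi(x).
$$

A chain is determined by the cells it occupies. Terms from distinct chains are therefore orthogonal, even for different $\phi$.

Expand the density of $m$ sentences in the same way. Terms with more than $Q$ triples are orthogonal to $F$. By Cauchy–Schwarz, it suffices to bound the squared norm of the remaining nonconstant terms, averaged over $\phi$. That squared norm equals

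$$
\sum_{j=1}^{Q}\mathbb E[\rho^j]\cdot[y^j]\Big(\sum_{i\ge0}c_iy^i\Big)^m,
\qquad c_i=\sum_{|E|=i}\Pr(E\subseteq\mathcal X)^2. \tag{9}
$$

Here $[y^j]$ extracts a coefficient, and $\rho=\mathbb E_{\mathbb U}[h_\phi h_{\phi'}]$ for independent $\phi$ and $\phi'$.

The variable $\rho$ is the average of the $Q^6$ independent centred variables $Q\mathbf 1[\phi(\alpha)=\phi'(\alpha)]-1$, each bounded by $Q$. So $\mathbb E\rho=0$, and Burkholder's inequality gives

$$|\mathbb E\rho^j|\le(j/Q^2)^j\le Q^{-j}\qquad(j\le Q).$$

The number $c_j$ is the expected number of $j$-element sets common to two independent copies of $\mathcal X$. Counting intersections of independent paths in this way is standard in detection problems [1]. We claim that

$$c_j\le2^{-L}\,512^{\,j-1}\qquad(j\ge1).$$

Sum over increasing sequences $t_1<\dots<t_j$ and $t'_1<\dots<t'_j$ of level-0 triples in the two copies. There are $256^L$ choices of $(t_1,t_1')$. Because of the top shifts, their positions coincide with probability at most $512^{-L}$.

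For $a>1$, consider the level of the lowest common ancestor of $t_{a-1},t_a$, and the same level for $t'_{a-1},t'_a$. Let $i$ be the larger of the two. Given the previous pair, at most $256^i$ choices of $(t_a,t_a')$ have this value of $i$.

In the copy that attains $i$, the level-$(i-1)$ ancestor of the new triple contains none of the earlier ones. Its shifts move the new triple and leave the earlier ones in place. The new coincidence therefore has conditional probability at most $512^{-(i-1)}$. Since $\sum_{i\ge1}256^i\,512^{-(i-1)}=512$, the claim follows.

Now evaluate the generating function in (9) at $y=1/1024$. For $j\ge1$, its $j$th coefficient is at most

$$1024^j\big((1+2^{-L})^m-1\big)\le2m2^{-L}\,1024^j.$$

Since $Q\ge4096$, the sum (9) is at most $2m2^{-L}\sum_{j\ge1}4^{-j}\le m2^{-L}$. ∎

**Remark 7.3.** A learner that reaches $0.99$ bits per token can distinguish $p_\phi$ from noise on a few fresh sentences. Taking $Q$ of order $L^2$, Theorem 7.2 shows that polynomials of superlogarithmic degree cannot do so from $o(2^L)$ sentences. This is the usual low-degree evidence of computational hardness [13]. It is not a lower bound against all efficient algorithms.

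If the derivations are supplied, $\phi$ can be read off from $\operatorname{poly}(L)$ level-0 triples. So the exponential value of structural information envisaged in [21] does appear for crossing dependencies, in the low-degree sense. For nested dependencies at fixed per-token accuracy, Theorem 5.3 rules it out.

### 7.3. Remaining Theoretical Work

Three questions remain open. The first is whether the dependence on length or depth in Section 6 can be removed for arbitrary sources. The second is where fan-out two, which includes tree-adjoining grammars, falls between Theorems 5.3 and 7.2. The third is whether gradient descent on a standard transformer attains the guarantee that Corollary 6.3 gives for a tabular head.
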